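# One Example Is Enough: Rotated ETF Classifiers Provably Transfer Features from Head to Tail

Claude

*Autonomous unpublished manuscript*

## Abstract

The last layer of a classifier can be learned freely, frozen as a simplex *Equiangular Tight Frame* (ETF), or constrained to be an ETF whose direction is learned. Gao et al. (2023a) proposed the third option, *Representation-Balanced Learning* (RBL), and argued from experiments that the direction matters for long-tailed generalization. We prove that it can decide whether the tail is learned at all. We study global minimizers of cross entropy with small weight decay, for two-layer ReLU networks on an open family of long-tailed tasks in dimension $p$. **1)** RBL has test error exactly zero with one example per tail class. **2)** A randomly directed fixed ETF and a free classifier both fit the training set, but misclassify almost all tail test points when the number of classes is large. This remains true with order $p/\log p$ examples per tail class. The gap in sample size is thus unbounded at a fixed number of classes, although the three methods have almost the same normalized margin.

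## 1. Introduction

A long-tailed dataset has a few head classes with many examples and many tail classes with very few. A tail class is too small to reveal which features matter, so one hopes that the features learned on the head will also serve the tail. Experiments indicate that standard training achieves little of this transfer (Van Horn & Perona, 2017; Zhou et al., 2022).

*Neural Collapse* (Papyan et al., 2020) suggests changing the last layer. Yang et al. (2022) freeze it as a randomly directed simplex ETF, a method we call *Fixed*. Gao et al. (2023a) keep the ETF and learn its direction. In their ablation, RBL outperforms both *Fixed* and the ordinary free classifier, which we call CE.

Their theory does not explain this ranking. Their collapse theorem holds for every direction, and their stability bound concerns RBL alone. Later work regards the measured gain in accuracy as minimal (Markou et al., 2024). We therefore ask whether learning a rotation can give a statistical advantage that neither alternative has.

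It can, and the advantage is head-to-tail transfer. The table summarizes our main result, Thm. 4.8, for $C$ classes, input dimension $p$ and polynomially many head examples.

| Classifier | Examples per tail class | Training error | Tail test accuracy |
|---|---|---|---|
| CE | up to order $p/\log p$ | $0$ | $O(C^{-1/4})$ |
| *Fixed* | up to order $p/\log p$ | $0$ | $O(C^{-1/4}\log C)$ |
| RBL | one suffices | $0$ | exactly $1$ |

The argument has two steps.

**First Step** Separating the head classes requires a certain weight norm $B$. An ETF network that does so with norm close to $B$ must have almost every neuron aligned with a single coordinate of the data.

**Second Step** The tail classes can be recognized from the same neurons, and the methods pay different prices for doing so. RBL pays nothing, because it can rotate the tail rows of the ETF onto the required read-outs. Its minimizers then have too little spare norm to memorize even one example. CE must pay for the read-outs, and *Fixed* cannot align them. Both find memorization cheaper.

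Our contributions are the following:

- We prove a one-shot guarantee with zero test error for a jointly trained network with a rotated ETF.
- We prove lower bounds on the tail error of *Fixed* and CE that also hold under class re-weighting and logit adjustment.
- We show that the resulting separation is stable under perturbation of the task.

## 2. Preliminary

Under Neural Collapse, the last-layer features of each class concentrate at one point. These points and the classifier rows align with the vertices of a regular simplex. Write $P=I-\mathbf 1\mathbf 1^T/C$.

**Definition 2.1 (ETF Classifier).** For $d>C$, an ETF classifier is a matrix in
$$\mathcal A=\{A\in\mathbb R^{C\times d}: AA^T=P\}.$$

The rows of $A$ form a simplex ETF, and choosing $A$ means choosing its direction. Gao et al. (2023a) use $M^\star R$ with $R\in SO(d)$, where $PM^\star=\sqrt{d/(d-1)}\,[P\ \ 0]$. Softmax ignores a common shift of the logits, so their classifiers range over $\mathcal A$ up to a constant factor.

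The columns $a_j$ of any $A\in\mathcal A$ satisfy, for all $q\perp\mathbf 1$,
$$\|A\|_{\rm op}=1,\qquad \sum_j a_j\langle a_j,q\rangle=q,\qquad \sum_j\langle a_j,q\rangle^2=\|q\|^2. \tag{1}$$

## 3. Methodology

### 3.1. Generation of Long-Tailed Data

**Notations** There are two head classes $+,-$, identified with $\pm1$, and a set $\mathcal T$ of $m=C-2$ tail classes. The standard bases of the logit space and the input space are $(e_y)$ and $(b_l)$. Put $v=e_+-e_-$ and $u=(e_++e_-)/2$. We write $\odot$ for the entrywise product and $\sigma$ for the ReLU. The notation $O(\cdot)$ hides absolute constants, $K$ is a sufficiently large absolute constant, and $\rho=10^{-5}$.

Each class has a distribution over *profiles* $t\in\mathbb R^k$ with positive entries. To draw an example, draw $t$, append $p-k$ ones to it, and output
$$x=s\odot t,\qquad s \text{ uniform on }\{\pm1\}^p\text{ and independent of }t.$$
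Only the $k$ attributes $t(x)=(|x_1|,\dots,|x_k|)$ carry information about the class.

**Definition 3.1 (Attribute Task).** The distributions form an attribute task if there are $\epsilon>0$, a vector $h\in\{\pm1\}^k$ with $h\perp\mathbf 1$, and vectors $\mu_c\in\mathbb R^k$ for $c\in\mathcal T$, such that:

- **(A1)** Each $\mu_c$ is orthogonal to $\mathbf 1$ and $h$. The matrix with columns $\mu_c$ has $m$ singular values, all at least $6\sqrt k$. Put $\beta=\max_c\|\mu_c\|_\infty$.
- **(A2)** Let $t_\pm=\mathbf 1\pm\epsilon h$ and $t_c=t_++\epsilon\mu_c$. Every profile of class $y$ satisfies $\|t-t_y\|_\infty\le\rho\epsilon$. Each head class is uniform on at most $k$ profiles.
- **(A3)** Write $y_t$ for the label of a head profile $t$. The least $\|\theta\|_1$ subject to $y_t\langle\theta,t\rangle\ge1$ on all head profiles is $1/\epsilon$. It is attained by some $\theta$ with $\|\epsilon\theta-h/k\|_\infty\le1/(10\beta k)$.

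In words, the head classes are the closest pair, and an optimal rule for separating them uses all $k$ attributes. The tail classes are rare variants of class $+$. If the head profiles are exactly $t_\pm$, then (A3) holds with $\theta=h/(\epsilon k)$. Condition (A1) implies $C\le k$ and $\beta\ge6$.

We independently sample $N$ examples from each head class and $n_c$ from tail class $c$. The training set $S$ consists of these examples and their mirror images $(-x,y)$. All three methods receive this augmentation. With $d$ the network width, we assume throughout that
$$\epsilon\le\frac1{K(C+\beta)},\quad p\ge2k,\quad N\ge\frac{k^2p^5}{\epsilon^6},\quad 1\le n_c\le\frac{p}{K\log N},\quad d\ge7CN. \tag{2}$$
In particular, all profile entries lie in $[1/2,3/2]$, and $|S|\le6N$.

### 3.2. Three Classifiers

**Framework** The logits are $F(x)=A\sigma(Wx)=\sum_{j\le d}a_j\sigma(\langle w_j,x\rangle)$. For class weights $\omega_y>0$ and offsets $o\in\mathbb R^C$, let
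$$\mathcal L(F)=-\sum_{(x,y)\in S}\omega_y\log\operatorname{softmax}(F(x)+o)_y .$$
The three methods solve
$$\begin{aligned}
\text{RBL:}&\quad \min_{A\in\mathcal A,\,W}\ \mathcal L(F)+\lambda\|W\|_F^2,\\
\textit{Fixed}\text{:}&\quad \min_{W}\ \mathcal L(F)+\lambda\|W\|_F^2\quad\text{for a given }A\in\mathcal A,\\
\text{CE:}&\quad \min_{A,\,W}\ \mathcal L(F)+\tfrac\lambda2\big(\|A\|_F^2+\|W\|_F^2\big).
\end{aligned}$$
Each problem is invariant under orthogonal changes of the input coordinates, so no method has prior knowledge of the attributes.

The *size* of a network is $\|W\|_F$ for RBL and *Fixed*, and $\frac12(\|A\|_F^2+\|W\|_F^2)$ for CE. Its *margin* is the minimum of $F_y(x)-F_{y'}(x)$ over $(x,y)\in S$ and $y'\ne y$. In each method, the logits and the size can be multiplied by a common positive factor. The *normalized margin* is the margin divided by the size.

**Post-Hoc Logit Adjustment** The prediction is $\arg\max_y\,[F(x)+o']_y$ for some $o'\in\mathbb R^C$. The parameters $\omega,o,o'$ cover re-weighting and both forms of logit adjustment (Menon et al., 2020).

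A statement holds *for small weight decay* if, for every $\omega,o,o'$, there is $\lambda_0>0$ such that it holds for every global minimizer at every $\lambda\in(0,\lambda_0)$. The threshold may depend on $S$ and on the given $A$.

## 4. Theoretical Analysis

We first treat RBL, then the two baselines, and finally combine the results. The proofs are in Appendices B–E. Fix an attribute task satisfying (2), and put $B=\sqrt2/\epsilon$.

### 4.1. Feature Learning

For $w\in\mathbb R^p$, let $\hat w$ keep one entry of largest magnitude and set the others to zero. The first lemma shows that only neurons close to a coordinate axis separate the head classes efficiently.

**Lemma 4.1 (Head Certificate).** *There is a probability vector $\nu$ on the head profiles such that*
$$D(w):=\sum_t\nu_t\,y_t\,\mathbb E_s|\langle w,s\odot t\rangle|$$
*satisfies $D(w)^2\le\epsilon^2\big(\|w\|^2-\|w-\hat w\|^2/100\big)$ for all $w$.*

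It will follow that unit margin on the head classes alone requires size almost $B$. With a rotation, this size suffices for all classes.

**Lemma 4.2 (The Tail Costs Nothing).** *Some RBL network of size $B$ has margin at least $1$ at every point in the support of every class.*

**Theorem 4.3 (One-Shot Learning by RBL).** *With probability $1-O(1/p)$, for small weight decay, RBL correctly classifies every point in the support of every class. Its normalized margin is $(1\pm O(C\epsilon))/B$.*

*Remark 4.4.* The theorem allows $n_c=1$ for every tail class. The large width is used only to prove that $F(x)=F(-x)$. If one predicts from $\frac12(F(x)+F(-x))$, the same proof works for every $d\ge2k+C$.

### 4.2. Fixed and Free Classifiers

**Definition 4.5 (Random Direction).** Take any matrix in $\mathcal A$ with $\sum_j\|a_j\|^4\le\epsilon^4/(K\log N)$. Multiply its columns by independent uniform signs and permute its tail rows uniformly, all independently of $S$. We call the result *randomly directed*.

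A uniformly random element of $\mathcal A$ has this form with probability $1-O(1/p)$; see Appendix E. We measure the alignment between a direction and the task by
$$\Gamma(A)^2=\sum_j\max_{l\le k}\Big(\sum_{c\in\mathcal T}|A_{cj}-A_{+j}|\,|\mu_{cl}|\Big)^2 .$$
Let $\mathrm{Acc}_c$ denote the test accuracy on class $c$.

**Theorem 4.6 (Tail Error of *Fixed*).** *Let $A$ be randomly directed. With probability $1-O(1/p)$, for small weight decay, Fixed has normalized margin $(1\pm O(C\epsilon))/B$ and*
$$\frac1m\sum_{c\in\mathcal T}\mathrm{Acc}_c\le\frac{6\,\Gamma(A)}m+O\big(\beta\sqrt{C\epsilon}\big).$$

**Theorem 4.7 (Tail Error of CE).** *With probability $1-O(1/p)$, for small weight decay, CE has normalized margin $(1\pm O(C\epsilon))/B$, and $\mathrm{Acc}_c=O(\beta\sqrt{C\epsilon})$ for every tail class $c$.*

### 4.3. The Separation

**Theorem 4.8 (Main Result).** *Let $r$ be a power of two, $C=r^2+2$ and $k=4r^2$. There is a nonempty open set of lists of $k+C-2$ profiles in $\mathbb R^k$, each of which defines an attribute task with $\epsilon$ of order $C^{-2}$ and the following property.*

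*Take any $p,N,n_c,d$ satisfying (2). Let the classifier of Fixed be uniformly random or randomly directed. With probability at least $1-1/C-O(1/p)$, for small weight decay:*

1. *All three methods have zero training error, and their normalized margins agree up to a factor $1+O(1/C)$.*
2. *RBL has zero test error.*
3. *The average tail accuracy of Fixed is $O(C^{-1/4}\log C)$.*
4. *The accuracy of CE on each tail class is $O(C^{-1/4})$.*

*Remark 4.9.* The profiles do not depend on $p$. Fix a large $C$, set $N=p^6$ and let $p\to\infty$. RBL needs one example per tail class, while both baselines need $\Omega(p/\log p)$, however large the width. Moreover, freezing $A$ at the direction found by RBL again gives zero test error, since every minimizer of that problem also minimizes the RBL objective. The failure of *Fixed* is therefore caused by its direction alone.

## 5. Ablation and Scope

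**Removing either ingredient.** Thm. 4.6 removes the rotation and Thm. 4.7 removes the ETF constraint. Transfer fails in both cases. The canonical direction $A=[P\ \ 0]$ is not covered by Def. 4.5, but it cannot attain a positive margin. Up to a common shift, its $y$-th logit is $\sigma(\langle w_y,x\rangle)$, which vanishes at one of $\pm x$.

**Adding a linear layer.** Suppose a matrix $W_2$ with weight decay is inserted between the ReLU and $A\in\mathcal A$. For $A'=PA'$, the least $\|W_2\|_F$ with $AW_2=A'$ is $\|A'\|_F$. Minimizers of CE satisfy $A'=PA'$. Both ETF methods then reduce to CE, and Thm. 4.7 applies to them. The benchmark models of Gao et al. (2023a) contain such a layer, so our result does not explain their measured gains. It identifies an advantage that requires the rotation to act directly on the nonlinear features.

**Limits.** The results concern global minimizers as the weight decay vanishes. We do not prove that gradient descent finds them. The tasks are designed to exhibit the separation, and the polynomial bounds in (2) are large.

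## 6. Conclusion

On an open family of long-tailed tasks, learning the direction of an ETF reduces the required tail sample size from nearly linear in the dimension to one. The reason is that an orthogonality constraint lets new classes read existing features at no cost in norm. Whether gradient descent achieves the same transfer remains open.

## References

Bach, F. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.

Damian, A., Lee, J. D., and Soltanolkotabi, M. Neural networks can learn representations with gradient descent. *COLT*, 2022.

Fang, C., He, H., Long, Q., and Su, W. J. Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. *PNAS*, 2021.

Friedgut, E., Kalai, G., and Naor, A. Boolean functions whose Fourier transform is concentrated on the first two levels. *Advances in Applied Mathematics*, 2002.

Galanti, T., György, A., and Hutter, M. On the role of neural collapse in transfer learning. *ICLR*, 2022.

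Gao, P., Xu, Q., Wen, P., Yang, Z., Shao, H., and Huang, Q. Feature directions matter: Long-tailed learning via rotated balanced representation. *ICML*, 2023a.

Gao, P., Xu, Q., Yang, Y., Wen, P., Shao, H., Yang, Z., Ghanem, B., and Huang, Q. Towards demystifying the generalization behaviors when neural collapse emerges. arXiv:2310.08358, 2023b.

Laurent, T., von Brecht, J. H., and Bresson, X. Long-tailed learning requires feature learning. arXiv:2205.14553, 2022.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Markou, E., Ajanthan, T., and Gould, S. Guiding neural collapse: Optimising towards the nearest simplex equiangular tight frame. *NeurIPS*, 2024.

Menon, A. K., et al. Long-tail learning via logit adjustment. arXiv:2007.07314, 2020.

Morwani, D., et al. Feature emergence via margin maximization: Case studies in algebraic tasks. *ICLR*, 2024.

O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

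Papyan, V., Han, X., and Donoho, D. L. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*, 2020.

Rosset, S., Zhu, J., and Hastie, T. Margin maximizing loss functions. *NeurIPS*, 2003.

Sagawa, S., Raghunathan, A., Koh, P. W., and Liang, P. An investigation of why overparameterization exacerbates spurious correlations. *ICML*, 2020.

Van Horn, G. and Perona, P. The devil is in the tails: Fine-grained classification in the wild. arXiv:1709.01450, 2017.

Wei, C., Lee, J. D., Liu, Q., and Ma, T. Regularization matters: Generalization and optimization of neural nets v.s. their induced kernel. *NeurIPS*, 2019.

Yang, Y., et al. Do we really need a learnable classifier at the end of deep neural network? arXiv:2203.09081, 2022.

Zhou, A., et al. Do deep networks transfer invariances across classes? arXiv:2203.09739, 2022.

## A. Related Work

We review earlier work under three headings.

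**ETF Classifiers** Fang et al. (2021) identify minority collapse in a model with unconstrained features. In the same model, Yang et al. (2022) show that a fixed ETF restores Neural Collapse. That model is rotation invariant and has no test data, so it cannot distinguish directions. Gao et al. (2023b) observe that rotations and permutations of an ETF change test accuracy, and prove error upper bounds that depend on the permutation. Markou et al. (2024) adapt the direction in order to speed up training. None of these works proves a lower bound on the test error of a fixed direction.

**Transfer to Rare Classes** Laurent et al. (2022) prove that nearest-neighbor rules on task-independent features fail in a long-tailed model. Their evidence that a trained network succeeds is empirical. Galanti et al. (2022) and Damian et al. (2022) prove transfer guarantees for a new predictor fitted on pretrained features. In our setting all classes are trained jointly, and both failing baselines are allowed to learn features.

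**Proof Techniques** The passage from small weight decay to maximum margin is due to Rosset et al. (2003) and Wei et al. (2019). Certifying a margin one neuron at a time follows the convex view of two-layer networks (Bach, 2017; Morwani et al., 2024). The fourth-moment step in Lem. 4.1 is a variant of the Friedgut–Kalai–Naor (2002) theorem, as presented by O'Donnell (2014). Sagawa et al. (2020) compare the norm needed for memorization with the norm needed to use the correct feature in linear models.

## B. The Proofs of Lem. 4.1 and Lem. 4.2

We first record some consequences of (A3). The vector $\theta$ has sign pattern $h$, so $\epsilon\langle\theta,h\rangle=1$. Every profile of class $y$ satisfies $|\langle\theta,t-t_y\rangle|\le\rho$. Also,
$$|\epsilon\langle\theta,\mu_c\rangle|=|\langle\epsilon\theta-h/k,\mu_c\rangle|\le0.1.$$
Together with the constraints for both head classes, these facts give
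$$|\langle\theta,\mathbf 1\rangle|\le\rho,\qquad |\langle\theta,t\rangle|\le1.2\ \text{ for every tail profile }t. \tag{3}$$
Define the head term $H(x)=\frac12\langle\theta,t(x)\rangle\,v$.

*Proof of Lem. 4.1.* By linear programming duality in (A3), there is a probability vector $\nu$ with
$$\Big|\sum_t\nu_ty_tt_l\Big|\le\epsilon \tag{4}$$
for all $l\le k$. Put $\bar y=\sum_t\nu_ty_t$. The sum in (4) is within $\rho\epsilon$ of $\bar y+\epsilon h_l$. Since $h$ takes both signs, $|\bar y|\le\rho\epsilon$. Hence (4) also holds for $l>k$.

By homogeneity assume $\|w\|=1$. Put $z=\|w-\hat w\|^2$ and $\epsilon'=(1+\rho)\epsilon$. It suffices to show $|D(w)|\le\epsilon(1-z/100)$.

All entries of head profiles lie in $[1-\epsilon',1+\epsilon']$. For convex $\psi$ and any vector $\xi$, the quantity $\mathbb E\psi(\langle\xi,s\odot t\rangle)$ is convex and even in each $t_l$. It is therefore nondecreasing in each $t_l\ge0$. We use this monotonicity in both cases below.

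*Case $z\ge1/400$.* Let $X=\langle w,s\rangle$. By monotonicity, $\mathbb E|\langle w,s\odot t\rangle|$ is within $\epsilon'\mathbb E|X|$ of $\mathbb E|X|$. Hence $|D(w)|\le(1+2\rho)\epsilon\,\mathbb E|X|$.

For $Y=X^2-1$ we have $\mathbb EY^2=2(1-\sum_lw_l^4)\ge2z$. Bonami's inequality states that a polynomial of degree two in independent signs satisfies $\|Y\|_4\le3\|Y\|_2$ (O'Donnell, 2014, Ch. 9). Since $\mathbb EX^4\le3$, Hölder's inequality gives
$$\|Y\|_2^2\le\big\||X|-1\big\|_2\,\big\||X|+1\big\|_4\,\|Y\|_4\le7\,\big\||X|-1\big\|_2\,\|Y\|_2 .$$
Thus $2-2\mathbb E|X|=\mathbb E(|X|-1)^2\ge2z/49$. It follows that
$$|D(w)|\le\epsilon(1+2\rho)(1-z/49)\le\epsilon(1-z/100).$$

*Case $z<1/400$.* Write $\hat w=\pm\alpha b_l$ with $\alpha=\sqrt{1-z}$, and let $Z=\langle w-\hat w,s\rangle$. Averaging over $s_l$ gives
$$\mathbb E|\langle w,s\odot t\rangle|=\alpha t_l+\Psi(t),\qquad \Psi(t)=\mathbb E\big(|\langle w-\hat w,s\odot t\rangle|-\alpha t_l\big)_+ .$$
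By monotonicity, $\Psi(t)$ lies between the two numbers $\mathbb E\big((1\mp\epsilon')|Z|-(1\pm\epsilon')\alpha\big)_+$. Both integrands vanish when $|Z|<\alpha/2$. Hence $\Psi(\mathbf 1)\le J$ and $|\Psi(t)-\Psi(\mathbf 1)|\le\epsilon'J$, where
$$J=\mathbb E\big[(|Z|+\alpha)\,1_{|Z|\ge\alpha/2}\big]\le24\,\mathbb EZ^4/\alpha^3\le73z^2 .$$
By (4),
$$|D(w)|\le\epsilon\alpha+(1+2\rho)\epsilon J\le\epsilon(1-z/2+74z^2)\le\epsilon(1-z/4).\qquad\square$$

*Proof of Lem. 4.2.* Define $V:\mathbb R^k\to\mathbb R^C$ by $V\mathbf 1=2Pu$ and $V\mu_c=3Pe_c/\epsilon$, with $V=0$ on the orthogonal complement of these vectors. Then $Vh=0$, and the range of $V$ is orthogonal to $v$ and $\mathbf 1$. By (A1),
$$\|V\|_{\rm op}\le\sqrt{2/k}+\frac1{2\epsilon\sqrt k}\le\frac{0.6}{\epsilon\sqrt k}.$$

Put $\kappa_l=\epsilon|\theta_l|$. These numbers sum to one and are at least $0.9/k$. Let
$$Q=\frac{v}{\sqrt2}\,(h\odot\sqrt\kappa)^T+\sqrt2\,\epsilon\,V\operatorname{diag}(\kappa)^{-1/2}.$$
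The first term is an outer product of unit vectors. The second annihilates $h\odot\sqrt\kappa$, has range orthogonal to $v$, and has norm at most $0.6\sqrt{2/0.9}<1$. Therefore $\|Q\|_{\rm op}=1$ and $QQ^T\preceq P$.

For each column $Q_l$, take the two neurons $(a,w)=(Q_l/\sqrt2,\ \pm\sqrt{\kappa_l}\,b_l/\epsilon)$. Add $C$ neurons with $w=0$ whose output vectors are the columns of $(P-QQ^T)^{1/2}$, and pad with zeros. Then $A\in\mathcal A$, $\|W\|_F=B$, and
$$F(x)=H(x)+Vt(x).$$

We have $Vt_\pm=2Pu$ and $Vt_c=2Pu+3Pe_c$. For a profile of class $y$, also $\|V(t-t_y)\|\le\rho$. A head point thus has margin $y_t\langle\theta,t\rangle\ge1$ over the other head class, and at least $1.5-2\rho$ over each tail class. By (3), a tail point has margin at least $3-1.6-2\rho>1$. $\square$

## C. The Proof of Thm. 4.3

The first two lemmas apply to all three methods.

**Lemma C.1.** *Suppose a method admits a network with margin at least $1$ and size at most $B_0$. Let $B_1>B_0$. For small weight decay, the minimizer has positive margin, and its rescaling to margin $1$ has size at most $B_1$. A class whose rescaled logit is at least $1/4$ below another logit is not predicted.*

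*Proof.* There are $c_1,c_2>0$ such that every network of margin $\gamma$ satisfies
$$c_1\min(1,e^{-\gamma})\le\mathcal L\le c_2e^{-\gamma}.$$
Scaling up the given network shows that the optimal value tends to zero with $\lambda$. Hence $\gamma\to\infty$ uniformly over minimizers. This proves the last assertion, since $o'$ is fixed.

Let a minimizer have size $\Sigma$. The given network, scaled by $\Sigma/B_0$, has no larger penalty. Hence $c_1e^{-\gamma}\le c_2e^{-\Sigma/B_0}$, which gives $\Sigma/\gamma\le B_0(1+\gamma^{-1}\log(c_2/c_1))$. $\square$

Put $\eta=\epsilon^2/(10^6p)$.

**Lemma C.2.** *With probability $1-O(1/p)$, every network with margin at least $1$ and size at most $2B$ satisfies*
$$\mathbb E_s\big(1-(F_{y_t}-F_{y'})(s\odot t)\big)_+\le\eta \tag{5}$$
*for every head profile $t$ and every $y'\neq y_t$.*

*Proof.* Each logit difference of such a network belongs to
$$\mathcal G=\Big\{\sum_j\alpha_j\sigma(\langle w_j,\cdot\rangle):\ \sum_j|\alpha_j|\|w_j\|\le4/\epsilon\Big\}.$$
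For ETF classifiers this follows from (1) and Cauchy–Schwarz. For CE it follows from $\sum_j\|a_j\|\|w_j\|\le2B$.

Fix a head class with sampled examples $x_i$ and empirical mean $\hat{\mathbb E}$. Let $\xi_i$ be independent signs. Apply symmetrization, and then the contraction inequality for $1$-Lipschitz maps to the hinge and to $\sigma$ (Ledoux & Talagrand, 1991). This gives
$$\mathbb E\sup_{g\in\mathcal G}(\mathbb E-\hat{\mathbb E})(1-g)_+\le\frac{16}\epsilon\,\mathbb E\Big\|\frac1N\sum_i\xi_ix_i\Big\|\le\frac{24}\epsilon\sqrt{\frac pN}.$$
The supremum is nonnegative because $0\in\mathcal G$. By Markov's inequality and (2), it is at most $\eta/k$ with probability $1-O(1/p)$. The empirical hinge losses in question vanish, and each head profile has probability at least $1/k$. $\square$

On this event, a network with margin at least $1$ and size at most $2B$ satisfies
$$1-\eta\le\sum_t\nu_ty_t\,\mathbb E\langle v,F(s\odot t)\rangle=\frac12\sum_j\langle a_j,v\rangle D(w_j). \tag{6}$$
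Since $|D(w)|\le\epsilon\|w\|$, the right side is at most the size divided by $B$. So in each method, unit margin requires size at least $(1-\eta)B$. This proves the upper bounds on the normalized margin in Thms. 4.3, 4.6 and 4.7. The lower bounds follow from the applications of Lem. C.1 below.

Let $\hat W$ have rows $\hat w_j$. For $A\in\mathcal A$, Cauchy–Schwarz and Lem. 4.1 turn (6) into
$$(1-\eta)^2B^2\le\|W\|_F^2-\|W-\hat W\|_F^2/100.$$
Consequently, if the margin is at least $1$ and $\eta\le\delta\le1$, then
$$\|W\|_F\le(1+\delta)B\quad\Longrightarrow\quad\|W-\hat W\|_F\le20\sqrt\delta\,B. \tag{7}$$

**Lemma C.3.** *With probability $1-O(1/p)$, every RBL minimizer, at every $\lambda>0$, satisfies $F(x)=F(-x)$ for all $x$.*

*Proof.* Replace each neuron $(a_j,w_j)$ by the two neurons $(a_j,\pm w_j)/\sqrt2$. This preserves $\sum aa^T$ and $\sum\|w\|^2$. The new network computes $F^{\rm ev}(x)=\frac12(F(x)+F(-x))$.

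Associate with each new neuron the vector
$$\big(aa^T,\ \|w\|^2,\ (a\,\sigma(\langle w,x\rangle))_{(x,y)\in S}\big).$$
Its dimension is $C^2+1+C|S|\le d$. By Carathéodory's theorem for cones, the sum of these vectors is a nonnegative combination of at most $d$ of them. Multiply each selected neuron by the square root of its coefficient. We obtain an RBL network of width $d$ that has the original penalty and agrees with $F^{\rm ev}$ on $S$. Hence $\mathcal L(F)\le\mathcal L(F^{\rm ev})$.

The set $S$ is mirror symmetric, the logits lie in $\mathbf 1^\perp$, and cross entropy is strictly convex on $\mathbf 1^\perp$. Therefore $AWx=F(x)-F(-x)=0$ for every training input.

A fresh example lies outside any given proper subspace with probability at least $1/2$. Since $N\ge p^2$, the training inputs span $\mathbb R^p$ with probability at least $1-p2^{-p}$. On that event $AW=0$. $\square$

*Proof of Thm. 4.3.* Work on the events of Lems. C.2 and C.3, and rescale the minimizer to margin $1$. By Lems. 4.2 and C.1, $\|W\|_F\le(1+\eta)B$ for small weight decay.

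Put $\hat F(x)=A\sigma(\hat Wx)$. By (7), every point in the support of the data satisfies
$$\|F(x)-\hat F(x)\|\le20\sqrt\eta\,B\cdot\tfrac32\sqrt p<0.043 .$$
Since $F$ is even, it is also within $0.043$ of the even part of $\hat F$. That part equals $\frac12A|\hat Wx|$, with the absolute value taken entrywise.

Each row of $\hat W$ has at most one nonzero entry, so $\frac12A|\hat Wx|$ depends only on the profile of $x$. Between two profiles of one class it changes by at most $\rho\epsilon\|W\|_F\le3\rho$. Hence $\|F(x)-F(x')\|\le0.1$ for any two points $x,x'$ of the same class.

Take $x'$ to be a training example. The margin at $x$ is then at least $1-0.1\sqrt2>1/4$. By Lem. C.1, the prediction at $x$ is correct. $\square$

## D. The Proofs of Thm. 4.6 and Thm. 4.7

We first construct a function that memorizes the tail. Let $\bar x$ denote $x$ with its first $k$ entries set to zero. For $c\in\mathcal T$ put
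$$z_c=\frac1{p-k}\sum_i\bar x_i,\qquad q_c=4Pe_c,$$
where the sum runs over the $n_c$ sampled examples of class $c$, without their mirror images. Also put $z_0=b_p$ and $q_0=2Pu$. Define
$$F^\circ(x)=H(x)+\sum_{c\in\{0\}\cup\mathcal T}q_c\,|\langle z_c,x\rangle| .$$

**Lemma D.1.** *With probability $1-O(1/p)$, the function $F^\circ$ has margin at least $1$. Moreover, $\|z_c\|\le1$ and $|\langle z_c,x\rangle|\le9/8$ for all $c$ and all training inputs $x$.*

*Proof.* Condition on a sampled example $(x,y)$, and let $c\in\mathcal T$. Then $\langle z_c,x\rangle-1_{y=c}$ is a sum of at most $n_c(p-k)$ independent signs, divided by $p-k$. By Hoeffding's inequality, its magnitude exceeds $1/8$ with probability at most $2e^{-(p-k)/(128n_c)}$. By (2), with probability $1-O(1/N)$ this happens for no $x$ and $c$.

On that event,
$$\|z_c\|^2=\frac1{p-k}\sum_i\langle z_c,x_i\rangle\le\frac{9n_c}{8(p-k)}\le1.$$
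A head example has margin at least $1$ over the other head class, and at least $1.5-0.5$ over each tail class. By (3), a tail example has margin at least $3.5-1.6$. Mirror images have the same logits. $\square$

**Lemma D.2.** *Let $A$ be randomly directed. With probability $1-O(1/p)$, Fixed admits a network with margin at least $1$ and size at most $(1+O(C\epsilon))B$.*

*Proof.* Condition on a training set satisfying Lem. D.1, and on $A$ up to its column signs. Independently for each $j$, draw a uniform sign $\tau_j$ and choose $w_j$ by one of the following rules.

- For each $c\in\{0\}\cup\mathcal T$, with probability $\epsilon$, set $w_j=\frac4\epsilon\,\tau_j\langle a_j,q_c\rangle_+\,z_c$.
- With the remaining probability $\pi=1-(m+1)\epsilon$, let $\varsigma$ be the sign of $\langle a_j,v\rangle$, and let $\Theta_\varsigma=\sum_{h_l=\varsigma}|\theta_l|$. Draw $l$ from $\{l:h_l=\varsigma\}$ with probability $|\theta_l|/\Theta_\varsigma$. Set $w_j=\frac{2\Theta_\varsigma}\pi\,\tau_j|\langle a_j,v\rangle|\,b_l$, or $w_j=0$ if $\langle a_j,v\rangle=0$.

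Averaging over $\tau_j$ replaces $\sigma$ by $\frac12|\cdot|$. Averaging also over the column sign and the other choices gives
$$\mathbb E\,a_j\sigma(\langle w_j,x\rangle)=\tfrac12\langle\theta,t(x)\rangle\,a_j\langle a_j,v\rangle+\sum_c|\langle z_c,x\rangle|\,a_j\langle a_j,q_c\rangle .$$
The right side does not depend on the column sign. Summing over $j$ and using (1), we obtain $\mathbb EF=F^\circ$.

By (3), $2\Theta_\pm=1/\epsilon\pm\langle\theta,\mathbf 1\rangle\le(1+\epsilon)/\epsilon$. Hence
$$\mathbb E\|W\|_F^2\le\frac{(1+\epsilon)^2}\pi B^2+\frac{128(m+1)}\epsilon=(1+O(C\epsilon))B^2 .$$

The pairs $(a_j,w_j)$ are independent. They satisfy $\|w_j\|\le16\|a_j\|/\epsilon$, and $|\langle w_j,x\rangle|\le18\|a_j\|/\epsilon$ on $S$. With $\zeta=\sum_j\|a_j\|^4$, Hoeffding's inequality gives
$$\Pr\big(|F_y(x)-F^\circ_y(x)|>\epsilon\big)\le2e^{-\epsilon^4/(648\zeta)},$$
$$\Pr\big(\|W\|_F^2>\mathbb E\|W\|_F^2+\epsilon B^2\big)\le e^{-2\epsilon^2/(128^2\zeta)}.$$
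By Def. 4.5, with probability $1-O(1/N)$ none of these deviations occurs, for any class $y$ or training input $x$. With at least this probability over the column signs, a suitable $W$ therefore exists. Its margin is at least $1-2\epsilon$, and dividing $W$ by $1-2\epsilon$ proves the lemma. $\square$

*Proof of Thm. 4.6.* Work on the events of Lems. C.2 and D.2, and rescale the minimizer to margin $1$. By Lem. C.1, $\|W\|_F\le(1+\delta)B$ with $\eta\le\delta=O(C\epsilon)\le1$. Thus (7) applies.

Fix a profile $t$ of a tail class $c$ and a profile $t'$ of class $+$. Couple $x=s\odot t$ and $x'=s\odot t'$ through the same signs. Setting $\mu_{cl}=0$ for $l>k$, we have
$$|t_l-t'_l|\le\epsilon(|\mu_{cl}|+2\rho)\le2\beta\epsilon .$$
Let $\Delta_w=\sigma(\langle w,x\rangle)-\sigma(\langle w,x'\rangle)$. We claim that
$$\mathbb E|\Delta_w-\Delta_{\hat w}|\le14\beta\epsilon\,\|w-\hat w\|. \tag{8}$$

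To prove this, let $w\neq0$ and $\xi=w-\hat w$. We have $\Delta_w=\vartheta\langle w,x-x'\rangle$ for some $\vartheta\in[0,1]$. Likewise $\Delta_{\hat w}=\hat\vartheta\langle\hat w,x-x'\rangle$, with $\hat\vartheta=1_{\langle\hat w,s\rangle>0}$.

We may take $\vartheta=\hat\vartheta$ unless $|\langle\xi,x\rangle|$ or $|\langle\xi,x'\rangle|$ is at least $\|\hat w\|/2$. By Markov's inequality, this exception has probability at most $6\|\xi\|/\|\hat w\|$. Finally, $\mathbb E|\langle\xi,x-x'\rangle|\le2\beta\epsilon\|\xi\|$ and $|\langle\hat w,x-x'\rangle|\le2\beta\epsilon\|\hat w\|$. These bounds give (8).

Let $g=F_+-F_c$, and let $l_j$ be the coordinate kept by $\hat w_j$. Define
$$E_c=\sum_j|A_{cj}-A_{+j}|\,|\Delta_{w_j}-\Delta_{\hat w_j}|,\qquad M_c=\epsilon\sum_j\|w_j\|\,|A_{cj}-A_{+j}|\,|\mu_{cl_j}| .$$
Since $\sum_j|A_{cj}-A_{+j}|\|w_j\|\le4/\epsilon$, we have
$$|g(x)-g(x')|\le E_c+M_c+8\rho .$$
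By (1), (7), (8) and Cauchy–Schwarz,
$$\mathbb EE_c\le560\beta\sqrt\delta,\qquad \sum_{c\in\mathcal T}M_c\le\epsilon\|W\|_F\,\Gamma(A)\le3\Gamma(A).$$

If $x$ is classified correctly, then $g(x)\le1/4$. This forces $(1-g(x'))_++E_c+M_c\ge1/2$. By (5) and Markov's inequality, the probability of this event is at most $2(\eta+560\beta\sqrt\delta+M_c)$. The number $M_c$ does not depend on $t$. Averaging over $t$ and $c$ proves the theorem. $\square$

*Proof of Thm. 4.7.* Work on the events of Lems. C.2 and D.1. In CE, two neurons realize a term $q|\langle z,x\rangle|$ with size $2\|q\|\|z\|$. Hence $F^\circ$ can be realized with size at most $B+8C$. By Lem. C.1, the minimizer rescaled to margin $1$ satisfies
$$\sum_j\|a_j\|\|w_j\|\le(1+\delta)B,\qquad\delta=7C\epsilon.$$

Split $a_j=a_j^\parallel+a_j^\perp$ into its components parallel and orthogonal to $v$. For a head profile $t$, put $G_t=y_t\langle v,F(s\odot t)\rangle$. By (6),
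$$1-\eta\le\sum_t\nu_t\,\mathbb EG_t\le\frac1B\sum_j\|a_j^\parallel\|\|w_j\|\le1+\delta. \tag{9}$$
Apply the triangle inequality to the planar vectors $\|w_j\|\,(\|a_j^\parallel\|,\|a_j^\perp\|)$. This gives
$$\sum_j\|a_j^\perp\|\|w_j\|\le B\sqrt{(1+\delta)^2-(1-\eta)^2}\le2\sqrt\delta\,B. \tag{10}$$

By (5) and (9), some head profile $t'$ satisfies $\mathbb E(G_{t'}-1)_+\le\delta+\eta\le2\delta$. Fix a tail class $c$ and put $f=\langle u-e_c,F\rangle$. At the point $s\odot t'$ we have $f=F_{y_{t'}}-F_c-G_{t'}/2$. Hence (5) gives
$$\mathbb E\big(\tfrac12-f(s\odot t')\big)_+\le2\delta .$$

Every profile $t$ of class $c$ satisfies $\|t-t'\|_\infty\le2\beta\epsilon$. The vector $u-e_c$ is orthogonal to $v$ and has norm $\sqrt{3/2}$. By (10),
$$\mathbb E|f(s\odot t)-f(s\odot t')|\le\sqrt{3/2}\cdot2\sqrt\delta\,B\cdot2\beta\epsilon\le7\beta\sqrt\delta .$$
A correct prediction requires $f(s\odot t)\le1/4$, because $\max(F_+,F_-)-F_c\ge f$. By Markov's inequality, this has probability at most $4(2\delta+7\beta\sqrt\delta)=O(\beta\sqrt{C\epsilon})$. $\square$

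## E. The Proof of Thm. 4.8

*The task.* Here $m=r^2$ and $k=4m$. Let $\chi_c$ be the rows of the $m\times m$ block-diagonal matrix formed from $r$ copies of an $r\times r$ Hadamard matrix. Put
$$h=\mathbf 1_m\otimes(1,-1,1,-1),\qquad \mu_c=6\sqrt r\,\chi_c\otimes(1,1,-1,-1),\qquad \epsilon=\frac1{8KC^2}.$$
The vectors $\mu_c$ have norm $6\sqrt k$ and are orthogonal to each other, to $h$ and to $\mathbf 1$. So (A1) holds with $\beta=6\sqrt r$, and the first inequality of (2) is strict.

Give each tail class $c$ the single profile $t_c$. For each $l\le k$, give class $y=h_l$ the profile
$$t^{(l)}=t_y+\tfrac{\rho\epsilon}2(b_l-\bar b_y),$$
where $\bar b_y$ is the average of the $b_i$ with $i\le k$ and $h_i=y$. Then (A2) holds with strict inequality.

*Openness.* The span of the $t^{(l)}$ contains their class averages $t_\pm$. It therefore contains $\mathbf 1$, $h$, $\bar b_\pm$ and every $b_l$ with $l\le k$. So the $t^{(l)}$ form a basis of $\mathbb R^k$, and the two square systems
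$$h_l\langle\theta,t^{(l)}\rangle=1\quad(l\le k),\qquad\qquad\sum_l\phi_lh_lt^{(l)}=h$$
are nonsingular. Their solutions are $\theta=h/(\epsilon k)$ and $\phi_l=1/(\epsilon k)$.

Under a small perturbation of all $k+m$ profiles, these solutions move continuously. Thus $\theta$ keeps the sign pattern $h$, and $\phi$ stays positive. Every feasible $\theta'$ then satisfies
$$\|\theta'\|_1\ge\langle\theta',h\rangle\ge\sum_l\phi_l=\langle\theta,h\rangle=\|\theta\|_1,$$
so $\theta$ remains optimal. After redefining $\epsilon=1/\|\theta\|_1$, conditions (A1)–(A3) hold throughout a neighborhood, with the same $h$ and $\mu_c$.

*Alignment.* For each $l$, we have $|\mu_{cl}|=\beta$ when $c$ lies in one of the $r$ blocks $I_1,\dots,I_r$ of size $r$, and $\mu_{cl}=0$ otherwise. For each nonzero column of $A$, define $Y_j=\max_i\sum_{c\in I_i}|A_{cj}|/\|a_j\|$. Since $\sum_jA_{+j}^2\le1$,
$$\Gamma(A)\le\beta\Big(\sum_j\|a_j\|^2Y_j^2\Big)^{1/2}+\beta r .$$

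Fix $j$. The numbers $\alpha_c=|A_{cj}|/\|a_j\|$ lie in $[0,1]$, and their average over $\mathcal T$ is at most $1/r$. After the random permutation, each block receives a uniformly random $r$-subset of them. By Maclaurin's inequality, the mean product over $r$-subsets of nonnegative numbers is at most the $r$-th power of their mean. Since $e^\alpha\le1+2\alpha$ on $[0,1]$,
$$\mathbb E\exp\Big(\sum_{c\in I_i}\alpha_c\Big)\le(1+2/r)^r\le e^2 .$$
Hence $\Pr(Y_j>2+\log r+\tau)\le e^{-\tau}$ for $\tau\ge0$. It follows that $\|Y_j\|_{L^\ell}\le2+\log r+\ell$ for $\ell\ge2$.

We have $\sum_j\|a_j\|^2=m+1$. Minkowski's inequality in $L^{\ell/2}$ now gives $\|\Gamma(A)\|_{L^\ell}=O(\beta r(\log r+\ell))$. Take $\ell=2\log C$ and apply Markov's inequality. With probability at least $1-1/C$,
$$\Gamma(A)/m=O(\beta r^{-1}\log C)=O(C^{-1/4}\log C).$$

*Uniform directions.* The uniform law on $\mathcal A$ is invariant under column sign changes and row permutations, and these operations preserve $\zeta=\sum_j\|a_j\|^4$. Each $\|a_j\|^2$ has the Beta distribution with parameters $(C-1)/2$ and $(d-C+1)/2$. Hence $\mathbb E\zeta=(C^2-1)/(d+2)$. By Markov's inequality and (2), the condition in Def. 4.5 holds with probability $1-O(1/p)$.

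*Conclusion.* For these tasks, $C\epsilon=O(1/C)$ and $\beta\sqrt{C\epsilon}=O(C^{-1/4})$. Lem. C.1 gives zero training error for all three methods. The remaining assertions follow from Thms. 4.3, 4.6 and 4.7. $\square$
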